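# THE COMPLEXITY OF CODERIVATIVE CALCULATION FOR PARAMETRIC AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta(A,b)=\{x: Ax\leqslant b\}$ be a polyhedron with rational data, some of whose right-hand sides are parameters. We determine the complexity of deciding membership in the normal (Mordukhovich) coderivative of its normal-cone operator. The problem is NP-complete if at most one right-hand side moves, or if all but a fixed number move. With two moving right-hand sides it is $\Sigma_2^p$-complete. In that case an exact formula of Dontchev–Rockafellar type, that is, a union of polyhedral cones each constructible in polynomial time, exists if and only if NP = coNP. We also prove that M-stationarity in the multiplier-free form of a linear bilevel program is $\Sigma_2^p$-complete, although global optimality is in coNP. For affine variational inequalities with a prescribed affine perturbation of the constant term and the right-hand side, the Aubin property and local metric regularity in Robinson's sense are both $\Pi_2^p$-complete.

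*Key words and phrases.* Affine variational inequality, normal coderivative, Aubin property, bilevel programming, polynomial hierarchy.

## 1. Introduction

Linear programs, linear complementarity problems and the stationarity conditions of quadratic programs are all instances of the *affine variational inequality*

$$0\in Mx+q+N(x;\Delta(A,b)). \tag{1.1}$$

Here $M\in\mathbb R^{n\times n}$, $A\in\mathbb R^{m\times n}$, $\Delta(A,b)=\{x\in\mathbb R^n:Ax\leqslant b\}$, and $N(x;\Delta(A,b))$ is the normal cone of convex analysis. If $q$ and $b$ depend affinely on a parameter $p\in\mathbb R^k$, then (1.1) becomes

$$0\in Mx+q+Cp+F(x,p),\qquad F(x,p):=N(x;\Delta(A,b+Bp)). \tag{1.2}$$

Let $S(p)$ be the solution set of (1.2), and put $\Omega=\operatorname{gph}F$. When the columns of $B$ are distinct unit vectors, we say that $k$ constraints *move* and the other $m-k$ are *frozen*. Stability criteria for $S$, and optimality conditions for problems constrained by (1.2), are expressed through the normal coderivative of $F$, that is, through the limiting normal cone to $\Omega$.

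When all constraints are frozen, Dontchev and Rockafellar [6] wrote this cone as a union over pairs of faces of the critical cone; see also [9], and [27] for a recent relative version. Yao and Yen [26] remarked that enumerating these pairs appears difficult and proposed another description. They also began the study of the case where all constraints move, for which they obtained an upper estimate. In that case Nam [17] found exact formulas under linear independence, Qui [19] computed the Fréchet coderivative without this assumption, and Huy and Yao [10] did the same for the normal coderivative.

For general $B$, the coderivative of $F$ is the partial second-order construction used in the theory of full stability [13]. Calculus rules give upper estimates for it [16]. The exact expressions known for arbitrary unions of polyhedra [1] contain, inside the union, an intersection that may have exponentially many members. To ask whether something simpler is possible, we isolate the common form of the formulas in [6] and [26, Theorem 3.3]. Throughout, input data are rational and written in binary.

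**Definition 1.1.** A *short formula* for a class of instances $(A,b,B,\bar\omega)$, with $\bar\omega\in\Omega$, is a polynomial-time algorithm of the following kind. It receives an instance and a string of polynomially bounded length, called a label. It either rejects the label or outputs a rational linear system, possibly with auxiliary variables. The union of the sets described by these systems must equal the limiting normal cone $N(\bar\omega;\Omega)$.

There may be exponentially many labels. In [6] and [26] they are pairs of index sets.

**Definition 1.2.** Let $\bar x\in S(0)$.

(i) $S$ has the *Aubin property* around $(0,\bar x)$ if, for some $\gamma>0$, we have $\operatorname{dist}(x,S(p))\leqslant\gamma\|p-p'\|$ for all $p,p'$ near $0$ and all $x\in S(p')$ near $\bar x$.

(ii) $S$ is *locally metrically regular in Robinson's sense* there if, for some $\gamma>0$, we have $\operatorname{dist}(x,S(p))\leqslant\gamma\|y\|$ for all $(p,x,y)$ near $(0,\bar x,0)$ with $y\in Mx+q+Cp+F(x,p)$.

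Our purpose is to find out when short formulas exist and how hard these properties are to decide. For membership in the two coderivatives of $F$ we obtain the following classification.

| Moving constraints | Fréchet coderivative | Normal coderivative | Short formula |
|---|---|---|---|
| none, or one | polynomial time | NP-complete | exists |
| all but a fixed number | polynomial time | NP-complete | exists |
| a fixed number $k\geqslant2$, or unrestricted | coNP-complete | $\Sigma_2^p$-complete | exists iff NP = coNP |

Thus the two cases treated in [26] lie on the first level of the polynomial hierarchy, while cases between them are complete for the second. The hardness statements in the table hold under Slater's condition. With two moving constraints we also prove, without any complexity hypothesis, that a linear description of the Fréchet normal cone may need $2^{c\sqrt m}$ inequalities for a constant $c>0$.

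There are two applications. First, the coderivative optimality condition for a linear bilevel program is $\Sigma_2^p$-complete. Unless NP = coNP, this necessary condition is therefore harder to check than global optimality. Second, both properties in Definition 1.2 are $\Pi_2^p$-complete. Unless NP = coNP, neither can be characterized for general $B$ and $C$ by a condition whose failure has a polynomially checkable witness, such as the critical face condition of [6]. Sufficient conditions for prescribed parametrizations can be found in [8].

The closest complexity results known to us concern the first level of the hierarchy. Coxson [4] proved that recognizing P-matrices is coNP-complete. Vicente, Savard and Júdice [25] proved hardness of checking local optimality in linear bilevel programming. Tian and So [24] proved hardness of testing Fréchet and Clarke stationarity of piecewise affine functions. In Jeroslow's work [11] the second level appears with three decision makers, whereas the decision version of linear bilevel programming is in NP [2].

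Section 2 collects the facts needed for the upper bounds. Sections 3, 4 and 5 establish the three rows of the table, in that order. Section 6 contains the applications.

## 2. Normal cones to polyhedral sets and complexity classes

We follow [15]. For a closed set $\Gamma\subset\mathbb R^d$, the *Fréchet normal cone* $\widehat N(\omega;\Gamma)$ at $\omega\in\Gamma$ consists of all $\zeta$ with $\langle\zeta,\omega'-\omega\rangle\leqslant o(\|\omega'-\omega\|)$ for $\omega'\in\Gamma$. The *limiting normal cone* $N(\bar\omega;\Gamma)$ is the upper limit of these cones as $\omega\to\bar\omega$ in $\Gamma$. The *normal coderivative* of $F$ is

$$D^*F(\bar\omega)(v^*)=\{(x^*,p^*):(x^*,p^*,-v^*)\in N(\bar\omega;\Omega)\}.$$

The Fréchet coderivative is defined in the same way from $\widehat N$. We state our results in terms of normal cones.

If $\Gamma$ is a finite union of convex polyhedra $P_I$, then

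$$\widehat N(\omega;\Gamma)=\bigcap_{I:\ \omega\in P_I}N(\omega;P_I). \tag{2.1}$$

Hence $\zeta\in\widehat N(\omega;\Gamma)$ exactly when $\omega$ is a local maximizer of $\langle\zeta,\cdot\rangle$ on $\Gamma$. Only finitely many cones occur in (2.1), so

$$\zeta\in N(\bar\omega;\Gamma)\iff \text{every neighborhood of }\bar\omega\text{ contains some }\omega\in\Gamma\text{ with }\zeta\in\widehat N(\omega;\Gamma). \tag{2.2}$$

A problem is in $\Sigma_2^p$ if its positive instances have certificates of polynomial length whose verification is in coNP. The complements of these problems form $\Pi_2^p$. It is $\Sigma_2^p$-complete [22] to decide

$$\exists\,\xi\in\{0,1\}^r\quad\forall\,\eta\in\{0,1\}^s:\quad D(\xi,\eta)\text{ is true}, \tag{2.3}$$

where $D$ is a disjunction of *terms*, each a conjunction of at most three distinct literals. For $r=0$ the problem is coNP-complete. If a $\Sigma_2^p$-complete problem belongs to NP or to coNP, then NP = coNP.

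Put $J=\{1,\dots,m\}$. For $I\subset J$, let $A_I$ consist of the rows $A_i$, $i\in I$, and let $\operatorname{pos}A_I$ be the convex cone generated by their transposes. The unit matrix is $E$ and the unit vectors are $e_i$.

Call a set *indexed* if it is a union of polyhedra $P_I$, $I\subset J$, each described by a linear system (auxiliary variables allowed) computable in polynomial time from the input and $I$. The set $\Omega$ is indexed, with

$$P_I=\{(x,p,v):Ax\leqslant b+Bp,\ \ A_Ix=b_I+B_Ip,\ \ v\in\operatorname{pos}A_I\}.$$

So is $\operatorname{gph}S$.

Call a rational vector or inequality *small* if its binary length is bounded by a suitable fixed polynomial in the input length. A polyhedron is defined by small inequalities, however many, if and only if it is generated by small points and directions [20, Theorem 10.2]. This property therefore passes to projections, polars and intersections. A nonempty polyhedron having it contains a small relative interior point.

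**Lemma 2.1.** *Let $\Gamma$ be indexed, let $\bar\omega\in\Gamma$ be rational, and let $W$ be a rational polyhedron.*

(i) *Membership in $\widehat N(\bar\omega;\Gamma)$ is in* coNP.

(ii) *Deciding whether $N(\bar\omega;\Gamma)\cap W\neq\emptyset$ is in $\Sigma_2^p$.*

(iii) *Suppose that, on some class of inputs, recognizing Fréchet normals at rational points of $\Gamma$ is in* NP. *On this class the problem in* (ii) *is in* NP, *and $N(\bar\omega;\Gamma)$ has a short formula.*

*Proof.* By (2.1), nonmembership in (i) is certified by a set $I$ and checked by linear programming.

Describe all the $P_I$ by small inequalities and consider the arrangement of their boundary hyperplanes. The cone (2.1) is constant on each relatively open cell contained in $\Gamma$, and it is generated by small vectors.

From the size bound we can compute $\varepsilon>0$ such that every hyperplane of the arrangement missing $\bar\omega$ also misses the box $U=\{\omega:\|\omega-\bar\omega\|_\infty<\varepsilon\}$. A cell meeting $U$ has $\bar\omega$ in its closure and contains a small point of $U$. Consequently $N(\bar\omega;\Gamma)$ is the union of the cones $\widehat N(\omega;\Gamma)$ over the small points $\omega\in\Gamma\cap U$.

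If one of these cones meets $W$, it does so in a small vector $\zeta$. The certificate for (ii) consists of $\omega$, a set $I$ with $\omega\in P_I$, and $\zeta$. Its verification is in coNP by (i), and in NP under the hypothesis of (iii).

For the short formula, let a label consist of $\omega$, $I$, at most $d$ small vectors, and certificates that these vectors lie in $\widehat N(\omega;\Gamma)$. If the label passes all checks, output the cone that the vectors generate. By Carathéodory's theorem the union of the outputs is $N(\bar\omega;\Gamma)$. □

The next lemma puts the Fréchet calculations of [6, 19, 26] in a form valid for every $B$. Let

$$G_v=\{(x,p):v\in F(x,p)\}.$$

Thus $(x,p)\in G_v$ means that $x$ maximizes $\langle v,\cdot\rangle$ on $\Delta(A,b+Bp)$.

**Lemma 2.2.** *Let $(x,p,v)\in\Omega$ and let $I$ be the active index set at $(x,p)$. Then $(x^*,p^*,v^*)\in\widehat N((x,p,v);\Omega)$ if and only if*

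$$A_Iv^*\leqslant0,\qquad\langle v,v^*\rangle=0, \tag{2.4}$$

*and*

$$(x,p)\text{ is a local maximizer of }\langle x^*,\cdot\rangle+\langle p^*,\cdot\rangle\text{ on }G_v. \tag{2.5}$$

*Proof.* Condition (2.4) says that $v$ maximizes $\langle v^*,\cdot\rangle$ on $F(x,p)=\operatorname{pos}A_I$. Necessity follows by fixing first $(x,p)$ and then $v$.

Conversely, let $(x',p',v')\in\Omega$ be close to $(x,p,v)$, with active set $I'$. Then $I'\subset I$, so $v'\in F(x,p)$. The cones $\operatorname{pos}A_{I'}$ are closed and finite in number, so we also have $v\in\operatorname{pos}A_{I'}$. That is, $(x',p')\in G_v$. Adding the inequalities supplied by (2.4) and (2.5) proves local maximality on $\Omega$. □

Near the origin, $G_v-(x,p)$ coincides with the cone $K$ of all pairs $(h,\pi)$ such that $h$ solves

$$\max\{\langle v,h\rangle:A_Ih\leqslant B_I\pi\}. \tag{2.6}$$

Hence (2.5) is equivalent to

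$$\langle x^*,h\rangle+\langle p^*,\pi\rangle\leqslant0\qquad\forall(h,\pi)\in K. \tag{2.7}$$

In the reductions of Sections 3–5 we take $b=0$ and $\bar\omega=(0,0,\bar v)$. Slater's condition then means that $Ax<0$ is solvable. We speak of *difference constraints* if each row of $A$ has the form $e_i^T$ or $(e_j-e_i)^T$. Such matrices are totally unimodular.

One may always add a new variable with a single upper bound, moving or frozen, and extend $\bar v$ and the tested vector by zeros. This does not change the answer. We call this operation *padding*.

## 3. Normal coderivative of the multifunction $x\mapsto N(x;\Delta(A,b))$

We begin with Fréchet normals, allowing one parameter.

**Lemma 3.1.** *If $k\leqslant1$, Fréchet normals to $\Omega$ at rational points can be recognized in polynomial time.*

*Proof.* Condition (2.4) is checked directly. Since $K$ is a cone, it suffices to check (2.7) for $\pi\in\{-1,0,1\}^k$. For each such $\pi$, solve (2.6). If it has solutions, maximize $\langle x^*,h\rangle$ over them by a second linear program. □

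**Theorem 3.2.** (The case where at most one constraint moves). *For $k=0$ and for $k=1$, membership in $N(\bar\omega;\Omega)$ is* NP-*complete and a short formula exists. Hardness holds for difference constraints satisfying Slater's condition, with $\bar v=0$ and a tested vector with entries in $\{0,\pm1\}$.*

*Proof.* Lemmas 2.1 and 3.1 give membership in NP and the formula. By padding, it suffices to prove hardness for $k=0$.

We use the NP-complete betweenness problem [18]. Given triples $(i,j,l)$ of distinct indices, it asks for a vector $y$ such that

$$\min\{y_i,y_l\}<y_j<\max\{y_i,y_l\}\quad\text{for every given triple}. \tag{3.1}$$

For each triple introduce two groups of four new variables. Within each group $(\alpha,\beta,\gamma,\delta)$ impose

$$\alpha\leqslant\beta\leqslant\delta,\qquad\alpha\leqslant\gamma\leqslant\delta.$$

Connect the groups to $y$ by the *links*

$$\beta\leqslant y_i,\quad\gamma\leqslant y_l,\quad y_j\leqslant\delta\qquad\text{for the first group},$$

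$$y_i\leqslant\beta,\quad y_l\leqslant\gamma,\quad\alpha\leqslant y_j\qquad\text{for the second group}.$$

This is the system $Ax\leqslant0$. A Slater point has $y=0$, first groups $(-2,-1,-1,1)$ and second groups $(-1,1,1,2)$.

Let $x^*$ equal $(1,-1,-1,1)$ and $v^*$ equal $(1,1,1,1)$ on every group, and let both vanish on $y$. Then $\langle x^*,v^*\rangle=0$. Since $\Omega$ is a cone, (2.2) and Lemma 2.2 show that $(x^*,v^*)$ is a limiting normal at the origin if and only if some $(x,v)\in\Omega$, with active set $I$, satisfies

$$v^*\in Q:=\{h:A_Ih\leqslant0,\ \langle v,h\rangle=0\},\qquad\langle x^*,h\rangle\leqslant0\quad\forall h\in Q. \tag{3.2}$$

Suppose that (3.2) holds. For small $\varepsilon>0$, the point $x'=x+\varepsilon v^*$ is feasible and has active set $I'=\{i\in I:A_iv^*=0\}$. This set contains no link. Since $\langle v,v^*\rangle=0$, we have $v\in\operatorname{pos}A_{I'}$.

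If $A_{I'}h=0$, then $v^*+\theta h\in Q$ for small $|\theta|$, whence $\langle x^*,h\rangle=0$. Taking unit vectors for $h$, we see that each variable $\alpha$ and each variable $\delta$ occurs in a constraint of $I'$. So at $x'$ we have $\alpha,\delta\in\{\beta,\gamma\}$ in every group. The links are strict at $x'$, and (3.1) follows.

Conversely, let $y$ satisfy (3.1). Put $(\beta,\gamma)=(y_i-\varepsilon,y_l-\varepsilon)$ in the first group and $(\beta,\gamma)=(y_i+\varepsilon,y_l+\varepsilon)$ in the second. In both, put $\alpha=\min\{\beta,\gamma\}$ and $\delta=\max\{\beta,\gamma\}$. For small $\varepsilon>0$ all links are strict. The active constraints split each group into two pairs, and $x^*$ sums to zero on each pair. Let $v$ be the sum of the active normals. Then $Q=\ker A_I$, and (3.2) holds. □

**Remark 3.3.** The difficulty noted in [26, Remark 3.5] is thus independent of the description chosen. Unless P = NP, no formula for this cone can be evaluated in polynomial time.

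## 4. Normal coderivative of the multifunction $(x,b)\mapsto N(x;\Delta(A,b))$

Here we allow a bounded number of frozen constraints.

**Lemma 4.1.** *Fix $\ell\geqslant0$. If $\operatorname{rank}B\geqslant m-\ell$, Fréchet normals to $\Omega$ at rational points can be recognized in polynomial time.*

*Proof.* For $R\subset I$, let $K_R$ be the face of the cone $\{(h,\pi):A_Ih\leqslant B_I\pi\}$ on which the constraints in $I\setminus R$ are equalities. Call $R$ admissible if $v\in\operatorname{pos}A_{I\setminus R}$. Subsets of admissible sets are admissible, and $K$ is the union of the faces $K_R$ with $R$ admissible.

Each $K_R$ is generated by the lineality space $K_\emptyset$ and by its faces of dimension $\dim K_\emptyset+1$. The constraints active on such a face have rank

$$\operatorname{rank}[A_I\ \ {-B_I}]-1\geqslant|I|-\ell-1.$$

The face is therefore $K_{R'}$ for some $R'\subset R$ with $|R'|\leqslant\ell+1$. So it suffices to check (2.7) on $K_R$ for the admissible sets $R$ with at most $\ell+1$ elements. This takes $O(m^{\ell+1})$ linear programs. □

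**Theorem 4.2.** (The case where all but $\ell$ constraints move). *For each fixed $\ell\geqslant0$, membership in $N(\bar\omega;\Omega)$ is* NP-*complete and a short formula exists. Hardness holds for difference constraints satisfying Slater's condition, with integer data of polynomial magnitude.*

*Proof.* By Lemmas 2.1 and 4.1 and padding, only hardness for $B=E$ remains.

We test a vector $(-A^Tp^*,p^*,0)$. The function in (2.5) is then $\langle p^*,p-Ax\rangle$. Near a point of $G_v$ with active set $I$, the slacks with indices outside $I$ vary freely. For $i\in I$, the $i$-th slack can be raised on its own if $v\in\operatorname{pos}A_{I\setminus\{i\}}$, and it stays zero otherwise. Hence (2.5) means that

$$p_i^*=0\ \text{ for }i\notin I,\qquad v\notin\operatorname{pos}A_{I\setminus\{i\}}\ \text{ whenever }p_i^*>0. \tag{4.1}$$

Every $I\subset J$ is the active set of points arbitrarily near the origin. So the tested vector is a limiting normal if and only if, for some $I$, condition (4.1) holds for vectors $v\in\operatorname{pos}A_I$ arbitrarily near $\bar v$.

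We encode satisfiability by paths with forbidden pairs, as in [7]. Given clauses numbered $1,\dots,r$, take nodes $o_0,\dots,o_r$. For each occurrence $a$ of a literal in clause $c$, add two nodes and the arcs

$$o_{c-1}\to a^-\to a^+\to o_c.$$

A *conflict* is a pair $(a,\tilde a)$ of complementary occurrences with $a$ in an earlier clause than $\tilde a$. For each conflict add two new nodes $g,g'$, the *test arc* $g\to g'$, and the *side arcs* $g\to a^+$ and $\tilde a^-\to g'$.

An arc $i\to j$ gives the row $(e_j-e_i)^T$ of $A$. The digraph is acyclic, so Slater's condition holds. A vector lies in $\operatorname{pos}A_I$ exactly when it is the net inflow of a nonnegative flow on $I$. Put $\bar v=e_{o_r}-e_{o_0}$. Let $p^*$ be $1$ on test arcs, $-1$ on side arcs and $0$ elsewhere.

Suppose that the tested vector is a limiting normal, with corresponding set $I$. Then $I$ contains all test and side arcs. Since $\bar v\in\operatorname{pos}A_I$, it also contains a path from $o_0$ to $o_r$. This path selects one literal in each clause. If it selected both members of a conflict, then $I$ would contain a path from $g$ to $g'$ avoiding the test arc $i$. This would give $\operatorname{pos}A_{I\setminus\{i\}}=\operatorname{pos}A_I$, contrary to (4.1). So the clauses are satisfiable.

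Conversely, select in each clause a literal that is true under a satisfying assignment. Let $I$ consist of the corresponding path and all test and side arcs, and put

$$v=\bar v+\varepsilon\sum_{i\text{ a test arc}}A_i^T,\qquad\varepsilon>0.$$

Consider a conflict $(a,\tilde a)$ and any flow on $I$ with net inflow $v$. If $a$ is not selected, no arc of $I$ leaves $a^+$, so $g\to a^+$ carries no flow. If $\tilde a$ is not selected, no arc of $I$ enters $\tilde a^-$, so $\tilde a^-\to g'$ carries no flow. One of these cases occurs, and in either the test arc must carry $\varepsilon$. Thus (4.1) holds for every $\varepsilon>0$. □

## 5. Normal coderivative of the multifunction $(x,p)\mapsto N(x;\Delta(A,b+Bp))$

We first let a polyhedron with two moving constraints evaluate a circuit. Evaluating circuits by linear programs goes back to [5], and storing many bits in one point of a Cantor set is a device from [21]. Sugishita and Carvalho [23] showed that one upper-level variable already makes linear bilevel programming NP-hard.

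A *circuit* is a map $\varphi:\mathbb R^2\to\mathbb R^{n_0}$ defined by

$$z_1=p_1,\quad z_2=p_2,\quad z_i=\min\{\alpha_i(z),\beta_i(z)\}\quad(3\leqslant i\leqslant n_0),$$

where $\alpha_i,\beta_i$ are integer linear forms in $z_1,\dots,z_{i-1}$. Let the integer $\kappa\geqslant1$ bound the absolute values of their coefficients. Each integer linear combination, minimum or maximum of two earlier values takes at most two such steps. Associate with the circuit the system

$$z_1\leqslant p_1,\quad z_2\leqslant p_2,\quad z_i\leqslant\alpha_i(z),\quad z_i\leqslant\beta_i(z)\quad(3\leqslant i\leqslant n_0), \tag{5.1}$$

and the vector $c$ with $c_i=(6\kappa+1)^{n_0-i}$.

**Lemma 5.1.** *If $\|v-c\|_\infty\leqslant1/4$, then for every $p$ the point $\varphi(p)$ is the unique maximizer of $\langle v,z\rangle$ subject to* (5.1).

*Proof.* For each $i$, choose an upper bound on $z_i$ that is active at $\varphi(p)$. The chosen rows form a triangular matrix with unit diagonal. The coefficients $\mu_i$ of $v$ with respect to these rows satisfy

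$$|\mu_i-v_i|\leqslant\kappa\sum_{j>i}|\mu_j|.$$

Since $\sum_{j>i}c_j\leqslant c_i/(6\kappa)$, downward induction gives $|\mu_i-c_i|\leqslant c_i/2$. So $v$ is a strictly positive combination of $n_0$ independent active normals. □

Define, for $j=1,\dots,s$,

$$\rho=|p_1|,\quad\theta_0=p_2,\quad d_j=\min\{\rho,\max\{0,3\theta_{j-1}-\rho\}\},\quad\theta_j=3\theta_{j-1}-2d_j. \tag{5.2}$$

We always have $0\leqslant d_j\leqslant\rho$. For $\eta\in\{0,1\}^s$, put $p^\eta=(1,\,2\sum_j\eta_j3^{-j})$. At this point, induction gives

$$\rho=1,\qquad d_j=\eta_j,\qquad\theta_j=2\sum_{i>j}\eta_i3^{j-i}\in[0,1). \tag{5.3}$$

**Theorem 5.2.** (Fréchet normal cone; the case where two constraints move). *For every $s$ there is a system of $O(s^2)$ constraints, two of them moving, and a point $\bar\omega\in\Omega$ such that every linear description of $\widehat N(\bar\omega;\Omega)$, even with auxiliary variables, has at least $1.5^s$ inequalities.*

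*Proof.* Use (5.1) for a circuit computing (5.2) and all the numbers $\min\{d_i,d_j\}$. Take $\bar v=c$. By Lemma 5.1, near $\bar\omega$ the set $\Omega$ consists of the points $(\varphi(p),p,v)$ with $p$ and $v$ free. So the polar of $\widehat N(\bar\omega;\Omega)$ is the convex cone generated by all vectors of this form.

Project the polar to the coordinates $\rho$ and $\min\{d_i,d_j\}$. If $\eta(t)$ is the indicator vector of $\{j:d_j>t\}$, then

$$\big(\rho,(\min\{d_i,d_j\})_{i,j}\big)=\int_0^\rho\big(1,\eta(t)\eta(t)^T\big)\,dt.$$

Together with (5.3), this shows that the section $\rho=1$ of the projection is the correlation polytope $\operatorname{conv}\{\eta\eta^T:\eta\in\{0,1\}^s\}$. Every linear description of that polytope, with auxiliary variables allowed, has at least $1.5^s$ inequalities [12]. By the Farkas lemma, a description of a cone yields a description of its polar with the same number of inequalities. The assertion follows. □

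Now fix an instance of (2.3). For the literals in the variables $\eta$, define

$$a_{\eta_j}=\rho-d_j,\qquad a_{\neg\eta_j}=d_j.$$

Put also $g=\sum_j\min\{d_j,\rho-d_j\}$. Fix a circuit of polynomial size that has these functions, $\rho$ and $\|p\|_1$ among its components. For a nonempty set $\mathcal T$ of terms of $D$, let

$$H_{\mathcal T}(p)=g(p)-\min_{T\in\mathcal T}\ \sum_{\eta\text{-literals }L\in T}a_L(p).$$

Say that $\mathcal T$ *covers* if, for every $\eta$, some $T\in\mathcal T$ has all its $\eta$-literals true. Put $\Theta=4(n_0\kappa)^{n_0}$ and $\delta=1/(4\Theta+1)$.

**Lemma 5.3.** *If $\mathcal T$ covers, then $H_{\mathcal T}\geqslant0$. Otherwise $H_{\mathcal T}+\delta\|\cdot\|_1$ has no local minimizer in $\mathbb R^2$.*

*Proof.* Given $p$, set $\eta_j=1$ if $d_j\geqslant\rho/2$, and $\eta_j=0$ otherwise. The true literal $L$ on $\eta_j$ has $a_L=\min\{d_j,\rho-d_j\}$. The sum belonging to a term whose $\eta$-literals are all true is therefore at most $g$. This proves the first assertion.

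Let $H=H_{\mathcal T}+\delta\|\cdot\|_1$, a positively homogeneous function. If $\eta$ is not covered, (5.3) gives $H(p^\eta)\leqslant-1+2\delta<0$. So the origin is not a local minimizer.

Suppose that $p\neq0$ is one. Then $H(p)=0$ by homogeneity. The function $H_{\mathcal T}$ is a continuous selection of integer linear forms whose coefficients are at most $\Theta$ in absolute value.

If $p$ lies on a coordinate axis, or if two distinct such forms agree at $p$, we may rescale $p$ to an integer vector with $\|p\|_1\leqslant4\Theta$. Then $H_{\mathcal T}(p)$ is an integer and $0<\delta\|p\|_1<1$, contrary to $H(p)=0$.

In the remaining case $H$ is linear near $p$. Its gradient is an integer vector plus $\delta(\pm1,\pm1)$, hence nonzero. This again contradicts local minimality. □

**Theorem 5.4.** (Limiting normal cone; the case where $k\geqslant2$ constraints move). *For each fixed $k\geqslant2$, membership in $N(\bar\omega;\Omega)$ is $\Sigma_2^p$-complete and membership in $\widehat N(\bar\omega;\Omega)$ is* coNP-*complete. Hardness holds under Slater's condition.*

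*Proof.* By Lemma 2.1 and padding, it suffices to prove hardness for $k=2$.

The vector $x=(z,a,t,y)$ consists of the circuit variables $z$, one variable $a_L$ for each $\xi$-literal $L$, and two scalars. In the constraints and in $\psi$ below, the symbols $\rho$, $g$, and $a_L$ for an $\eta$-literal $L$ denote the corresponding coordinates of $z$. The coordinate that computes $\|p\|_1$ is denoted by $\nu$.

Add to (5.1) the frozen constraints

$$a_L\geqslant0\quad\text{for every }\xi\text{-literal }L, \tag{5.4}$$

$$t\leqslant a_{\xi_i}+a_{\neg\xi_i}\quad(i=1,\dots,r), \tag{5.5}$$

$$t\geqslant0,\qquad y\geqslant\rho-\sum_{L\in T}a_L\quad\text{for every term }T. \tag{5.6}$$

To obtain a Slater point, choose the $z_i$ successively small enough, set $t$ and the variables in (5.4) equal to $1$, and take $y$ large.

Put $\bar v=(c,0,0,0)$. We test $(x^*,0,v^*)$, where

$$v^*=(0,0,1,1),\qquad-\langle x^*,x\rangle=\psi(x):=y-\rho+g+\delta\nu.$$

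All these data can be computed in polynomial time.

We first describe the points $(x,p,v)\in\Omega$ with $\|v-\bar v\|_\infty\leqslant1/4$ that satisfy (2.4). The number $A_iv^*$ equals $0$ for the rows in (5.1) and (5.4), equals $1$ for those in (5.5), and equals $-1$ for those in (5.6). So (2.4) holds exactly when the inequalities (5.5) are strict and the multipliers of (5.6) vanish.

In that case $v=(v_z,v_a,0,0)$ with $v_a\leqslant0$. Let $P$ be the set of $\xi$-literals at which $v_a$ is negative. For every $p'$, the point $(\varphi(p'),0,0,y')$ is feasible when $y'$ is large. Lemma 5.1 therefore gives

$$G_v=\{(x',p')\text{ feasible}:\ z'=\varphi(p'),\ \ a'_L=0\ \ \forall L\in P\}. \tag{5.7}$$

Since (5.5) is strict and $t\geqslant0$, the set $P$ contains no complementary pair. Let $\mathcal T(P)$ be the set of terms all of whose $\xi$-literals lie in $P$.

Suppose that $(x^*,0,v^*)\in N(\bar\omega;\Omega)$. By (2.2) and Lemma 2.2, some point of the kind just described is a local minimizer of $\psi$ on (5.7). Increase slightly every variable $a_L$ with $L$ a $\xi$-literal outside $P$. The new point lies in $G_v$ and has the same value of $\psi$, so it is still a local minimizer. At this point the constraints for the terms outside $\mathcal T(P)$ are strict.

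Since $y$ cannot be decreased, $\mathcal T(P)$ is nonempty and $y$ equals the largest of the lower bounds given by its terms. We may now vary $p$ near its present value, taking $z=\varphi(p)$ and keeping $y$ equal to this largest bound. The resulting points stay in $G_v$, and on them

$$\psi=H_{\mathcal T(P)}(p)+\delta\|p\|_1.$$

So this function has a local minimizer, and $\mathcal T(P)$ covers by Lemma 5.3. Any $\xi$ that makes all literals in $P$ true is then a witness for (2.3).

Conversely, let $\xi$ be a witness and let $P$ be its set of true literals. Then $\mathcal T(P)$ covers. For $\varepsilon>0$, take $p=0$, $z=0$ and $t=y=0$. Let $a_L=0$ on $P$ and $a_L=\varepsilon$ for the other $\xi$-literals. Obtain $v$ from $\bar v$ by putting $-\varepsilon$ in the positions of $P$.

This point lies in $\Omega$ and satisfies (2.4). On (5.7) we have $\psi\geqslant H_{\mathcal T(P)}\geqslant0$, while $\psi=0$ at our point. So (2.5) holds too. Letting $\varepsilon\downarrow0$, we obtain $(x^*,0,v^*)\in N(\bar\omega;\Omega)$.

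If $r=0$, the point just constructed is $\bar\omega$ itself. The tested vector is then a Fréchet normal at $\bar\omega$ if and only if $D$ is a tautology. This proves coNP-hardness. □

**Corollary 5.5.** *For each fixed $k\geqslant2$, and also for unrestricted $B$, a short formula exists if and only if* NP = coNP.

*Proof.* A short formula puts membership in NP, since one can guess a label and solve a linear program. Theorem 5.4 then gives NP = coNP. The converse follows from Lemma 2.1(i) and (iii). □

The preceding reduction uses numbers of exponential magnitude. If the number of moving constraints may grow, much simpler systems suffice.

**Lemma 5.6.** *From an instance of* (2.3) *one can construct in polynomial time a function*

$$\hat f(p)=\sum_{R\in\mathcal R}c_R\min_{i\in R}p_i,\qquad1\leqslant|R|\leqslant5,$$

*with integers $c_R$ of polynomial magnitude, that has a local minimizer if and only if* (2.3) *is true.*

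*Proof.* Add two binary variables $\alpha,\beta$ to $\xi,\eta$. Let $V$ index all the variables and let $Y\subset V$ index $\eta,\alpha,\beta$. Let $\chi(\xi,\eta)$ be the number of true terms of $D$, a polynomial of degree at most three. With $\sigma=\alpha+\beta+\sum_j\eta_j$, put

$$f=\alpha(1-\beta)(2\chi-1)+\big(1-\alpha(1-\beta)\big)\,\sigma(s+2-\sigma).$$

Regard $f$ as a function of subsets $X\subset V$. It has two properties:

- $f(X)=0$ exactly when $X\cap Y$ is $\emptyset$ or $Y$.
- For $X\subset V\setminus Y$, we have $f(X\cup Y')\geqslant0$ for all $Y'\subset Y$ exactly when the assignment $\xi$ given by $X$ is a witness for (2.3).

Let the $c_R$ be the nonzero coefficients of the multilinear expansion of $f$. Then $\hat f$ is the Lovász extension [14] of $f$. Since $f(\emptyset)=f(V)=0$,

$$\hat f(p)=\int_{\mathbb R}f(\{i:p_i>t\})\,dt. \tag{5.8}$$

Let $\xi$ be a witness, given by the set $X$. Put $p_i=1$ on $X$, $p_i=0$ on $Y$, and $p_i=-1$ elsewhere. Every upper level set of a nearby point misses $Y$, contains $Y$, or has the form $X\cup Y'$. By (5.8), $\hat f\geqslant0=\hat f(p)$ near $p$.

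Conversely, let $p$ be a local minimizer, with upper level sets $\emptyset=X_0\subset X_1\subset\dots\subset X_l=V$. For $X_{j-1}\subset X\subset X_j$ and small $\varepsilon>0$,

$$\hat f(p+\varepsilon\mathbf 1_X)=\hat f(p)+\varepsilon f(X).$$

For $X=X_j$ this holds for small negative $\varepsilon$ as well. Hence $f(X_j)=0$ for all $j$, and $f\geqslant0$ between consecutive level sets. By the first property of $f$, some $j$ satisfies $X_{j-1}\cap Y=\emptyset$ and $Y\subset X_j$. By the second, $X_{j-1}$ gives a witness. □

**Theorem 5.7.** (Limiting normal cone; difference constraints). *If the number of moving constraints is unrestricted, membership in $N(\bar\omega;\Omega)$ is $\Sigma_2^p$-complete even for difference constraints satisfying Slater's condition, with integer data of polynomial magnitude.*

*Proof.* For $x=(y,z)$ consider the system

$$y_i\leqslant p_i\quad(i\in V),\qquad z_R\leqslant y_i\quad(i\in R\in\mathcal R). \tag{5.9}$$

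The point with all $y_i=-1$ and all $z_R=-2$ is a Slater point. Let $\bar v$ be the vector of ones.

The greatest solution of (5.9) is $x(p)=(p,(\min_{i\in R}p_i)_R)$, and it is the unique maximizer of $\langle v,\cdot\rangle$ for every $v>0$. Near $\bar\omega$, the set $\Omega$ therefore consists of the points $(x(p),p,v)$ with $p$ and $v$ free.

Put $x^*=(0,(-c_R)_R)$. By (2.2) and homogeneity,

$$(x^*,0,v^*)\in N(\bar\omega;\Omega)\iff v^*=0\text{ and }\hat f\text{ has a local minimizer}. \tag{5.10}$$

Now apply Lemmas 5.6 and 2.1. □

**Remark 5.8.** The restrictions in Theorems 5.4 and 5.7 cannot be combined unless NP = coNP. For difference constraints, total unimodularity implies that each face $K_R$ in the proof of Lemma 4.1 is generated by vectors with entries in $\{0,\pm1\}$. The test of Lemma 3.1, with its $3^k$ vectors $\pi$, is then valid. For fixed $k$ the membership problem is thus in NP.

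## 6. Optimality conditions and stability of the solution map

Consider the linear bilevel program

$$\text{minimize }\ \langle c,x\rangle+\langle c',p\rangle\quad\text{subject to}\quad\bar v\in F(x,p). \tag{6.1}$$

A feasible point $(\bar x,\bar p)$ is *M-stationary* if

$$-(c,c')\in D^*F(\bar x,\bar p,\bar v)(v^*)\quad\text{for some }v^*.$$

This is the condition for the formulation without lower-level multipliers. Lemma 2.2, with $v^*=0$, shows that every local minimizer satisfies it.

**Theorem 6.1.** (M-stationarity). *Deciding whether a rational feasible point of* (6.1) *is M-stationary is $\Sigma_2^p$-complete. This holds even if the lower-level program has difference constraints and a unique solution for every $p$. Deciding whether the point is locally optimal, or globally optimal, is in* coNP.

*Proof.* Lemma 2.1(ii) gives membership in $\Sigma_2^p$. Hardness follows from (5.10) and Lemma 5.6, with $c=-x^*$ and $c'=0$.

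The feasible set $G_{\bar v}$ is indexed. Failure of global optimality is certified by one of its pieces that contains a better point. For local optimality the piece must also contain $(\bar x,\bar p)$. Both checks are linear programs. □

We return to the solution map of (1.2). By the Mordukhovich criterion [15, Theorem 4.10], a closed-graph multifunction $S$ between Euclidean spaces has the Aubin property around a point if and only if its graph has no limiting normal $(p^*,0)$ with $p^*\neq0$ at that point.

**Theorem 6.2.** (Stability under a prescribed parametrization). *Deciding either property of Definition* 1.2 *is $\Pi_2^p$-complete. Hardness holds for linear complementarity problems ($A=-E$, $b=0$, $B=0$) with a lower triangular matrix $M$ and one parameter. With two parameters, it holds even if all diagonal entries of $M$ are $\pm1$, so that all solution sets are finite.*

*Proof.* For the Aubin property, the upper bound follows from the Mordukhovich criterion and Lemma 2.1(ii), applied to the polyhedra $\{(p^*,0):\pm p_i^*\geqslant1\}$.

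For Robinson's property, translate so that $\bar x=0$. Near the origin, the set of triples $(p,x,y)$ in Definition 1.2(ii) coincides with a cone $\Gamma$. This cone is indexed, since it is obtained by homogenizing the pieces through the origin. The property says that, for some $\gamma$,

$$\Phi(p,x):=\inf\{\|x'-x\|_\infty:(p,x',0)\in\Gamma\}\leqslant\gamma\|y\|_\infty\qquad\forall(p,x,y)\in\Gamma. \tag{6.2}$$

The function $\Phi$ is a minimum of polyhedral sublinear functions whose epigraphs are defined by small inequalities. Hence some arrangement of small hyperplanes through the origin splits $\Gamma$ into cells on which $\|y\|_\infty$ is linear and $\Phi$ is either $+\infty$ or a small linear form.

An inequality between linear forms on a cell can be tested on the small generators of its closure. So if (6.2) holds for some $\gamma$, it holds for a number $\gamma_0$ of polynomial length that depends only on the input length. If it fails for $\gamma_0$, it fails at a small point of $\Gamma$. Verifying that $\Phi>\gamma_0\|y\|_\infty$ at that point is in coNP. This proves the upper bound.

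For hardness we use the negation of (2.3). It states that for every $\xi$ there is an $\eta$ such that $(\xi,\eta)$ satisfies a given list of clauses. Write $\alpha\perp\beta$ for the conditions $\alpha\geqslant0$, $\beta\geqslant0$, $\alpha\beta=0$. With unknown $x=(t,\tau,\sigma,a,d,z)$ and the abbreviation $\rho=t-\sigma$, consider

$$\begin{gathered}t\perp0,\qquad\tau\perp\tau-p,\qquad\sigma\perp\sigma-t+\tau,\\ a_i\perp t-a_i,\qquad d_j\perp\rho-d_j,\qquad z_c\perp g_c-z_c.\end{gathered} \tag{6.3}$$

Here $i\leqslant r$, $j\leqslant s$, and $c$ runs over the clauses. The literals $\xi_i,\neg\xi_i,\eta_j,\neg\eta_j$ are given the values $a_i,\ t-a_i,\ d_j,\ \rho-d_j$. The form $g_c$ is the sum of the values in clause $c$, minus $\rho$. The matrix of (6.3) is lower triangular, and we take $\bar x=0$.

For binary vectors $\xi,\eta,\zeta$ and $t\geqslant0$, define a point $X_{\xi\eta\zeta}(t,p)$ by

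$$\tau=\max\{p,0\},\quad\sigma=\max\{t-\tau,0\},\quad a_i=\xi_it,\quad d_j=\eta_j\rho,\quad z_c=\zeta_cg_c.$$

At this point $\rho=\min\{t,\tau\}$. We have $g_c\geqslant0$ if $(\xi,\eta)$ satisfies clause $c$, and $g_c=-\rho$ otherwise. So $S(p)$ consists of those points $X_{\xi\eta\zeta}(t,p)$ for which $\rho=0$ or $(\xi,\eta)$ satisfies all clauses.

Suppose that the quantified statement is true. Let $x$ solve (6.3) with a residual $y$ subtracted from the right members. Let $\xi,\eta,\zeta$ record which of the $a_i,d_j,z_c$ are positive, and put $X=X_{\xi\eta\zeta}(t,p)$. Going down the triangular system gives

$$\|x-X\|\leqslant\gamma_1\|y\|,\qquad g_c(X)\geqslant-\gamma_1\|y\|\quad\text{for all }c,$$

where $\gamma_1$ depends only on the data. If $(\xi,\eta)$ satisfies all clauses, then $X\in S(p)$. Otherwise $\rho(X)\leqslant\gamma_1\|y\|$. Replacing $\eta$ by an assignment that satisfies the clauses together with $\xi$ then moves $X$ into $S(p)$, by a distance of at most a constant times $\rho(X)$.

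So Robinson's property holds. The Aubin property follows, because a point of $S(p')$ has residual $C(p-p')$ at $p$.

Suppose instead that some $\xi$ admits no $\eta$. For $t>0$, the point $X_{\xi00}(t,0)$ lies in $S(0)$, and it tends to $0$ with $t$. For $p>0$, every point of $S(p)$ with positive first coordinate has a pattern $\xi'\neq\xi$. Hence

$$\operatorname{dist}(X_{\xi00}(t,0),S(p))\geqslant t/2\qquad\forall p>0.$$

The Aubin property fails, and so does Robinson's.

For the last assertion, replace $t\perp0$ by $t\perp t-p_0$, where $p_0$ is a second parameter. Then $t=\max\{p_0,0\}$, all diagonal entries are $\pm1$, and the same proof applies. □

The model of [26] treats the whole vector $b$ as an additional parameter. For affine data, this brings the Aubin property back to the first level.

**Theorem 6.3.** (Stability when $b$ is free). *Let $B=0$ in* (1.2), *and regard the solution set as a multifunction of $(p,b)$. Deciding its Aubin property at a rational point is* coNP-*complete.*

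*Proof.* Use the coordinates $(p,x,u)$ on the graph, where $u=b-Ax$, and put $v(p,x)=-(Mx+q+Cp)$. The graph is given by $u\geqslant0$ and $v(p,x)\in\operatorname{pos}A_{\{i:u_i=0\}}$.

As in Lemma 2.2, if $(p',x',u')$ is a point of the graph close to $(p,x,u)$, then $(p',x',u)$ and $(p,x,u')$ also lie in the graph. Put $I=\{i:u_i=0\}$. It follows that $(p^*,x^*,u^*)$ is a Fréchet normal exactly when two conditions hold:

- $(p^*,x^*)$ is normal at $(p,x)$ to the convex polyhedron $\{(p',x'):v(p',x')\in\operatorname{pos}A_I\}$.
- Condition (4.1) holds with $u^*$ in place of $p^*$ and with $v=v(p,x)$.

Both can be checked in polynomial time. By Lemma 2.1(iii), failure of the Mordukhovich criterion is in NP.

For hardness, take $A=-E$, $C=E$, $q=0$, with the origin as reference point. The vector $x+b$ solves the linear complementarity problem with matrix $M$ and constant term $p-Mb$. By [6], the Aubin property of that problem is equivalent to the existence of a single-valued Lipschitz localization. By homogeneity and [3], this holds exactly when $M$ is a P-matrix. Recognizing P-matrices is coNP-complete [4]. □

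Our proof of Theorem 6.2 uses nonsymmetric matrices, which leaves the following case open.

**Question.** *Does Theorem 6.2 hold for symmetric $M$ and an unrestricted number of parameters, that is, for the stationary points of parametric quadratic programs?*
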